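# THE EXACT WORST-CASE RATE OF A GAP FUNCTION METHOD FOR HÖLDER EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much nonsmoothness the gap function method of Castellani and Pappalardo can bear. We use quadratic regularization and a linesearch which is exact, or attains a fixed fraction of the best decrease. The bifunctions satisfy their concavity-type condition and are $\gamma$-Hölder in the first variable. For $\gamma>2/3$, a suitable regularization parameter gives a gap of order $N^{1-3\gamma/2}$ after $N$ iterations. We then construct problems, in dimension $O(N)$, on which no choice of the parameters improves this order. In the last section we show that for $\gamma=2/3$ the method can stop at a point which is not a solution. This happens in the plane, for a strictly D-monotone bifunction which is strongly convex in the second variable and $\mathcal C^1$ in each variable separately.

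*Mathematics Subject Classification*: 90C33, 90C60, 49M37.

*Key words and phrases*: Equilibrium problems, Gap functions, Hölder continuity, Lower bounds.

## 1. Introduction

Variational inequalities, saddle point problems and Nash games are instances of the problem

$$(EP)\qquad \text{find }\ \bar x\in C\ \text{ s.t. }\ f(\bar x,y)\ge 0,\qquad \forall y\in C.$$

Here $C\subseteq\mathbb R^n$ is compact and convex, with diameter $\Delta>0$. The bifunction $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ belongs to the class $\mathcal A$ of [3]: for $x,y\in C$, the function $f(\cdot,y)$ has directional derivatives $D_xf(\cdot,y;\cdot)$, the function $f(x,\cdot)$ is convex, and $f(x,x)=0$.

Descent on a regularized gap function is due to Fukushima [6], and Mastroeni [10] extended it to $(EP)$. Zhu and Marcotte [14] let the regularization parameter decrease, an idea later applied to locally Lipschitz variational inequalities [13]. Bigi, Castellani and Pappalardo [2] used it for $\mathcal C^1$ bifunctions which satisfy the concavity-type condition

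$$f(x,y)+D_xf(x,y;y-x)\ge0,\qquad\forall x,y\in C.\tag{1}$$

Castellani and Pappalardo [3] proposed the same scheme for $f\in\mathcal A$.

The rates we know of require more structure. Linear rates hold for strongly monotone Lipschitz variational inequalities [1] and under a Kurdyka–Łojasiewicz inequality [9]. For smooth monotone variational inequalities, a related method with prescribed stepsizes has rate $N^{-1/2}$ up to logarithms [4]. For a class of games with Lipschitz coupling, a method with two best responses per iteration makes the regularized gap $o(1/N)$ [8].

We measure nonsmoothness by an exponent $\gamma\in(0,1]$ and a constant $H>0$ such that

$$|f(x,y)-f(x',y)|\le H\|x-x'\|^\gamma,\qquad\forall x,x',y\in C.\tag{2}$$

Let $\sigma\ge0$ be such that $f(x,\cdot)-\frac\sigma2\|\cdot\|^2$ is convex for all $x\in C$. For $\alpha\ge0$ put

$$f_\alpha(x,y)=f(x,y)+\frac\alpha2\|y-x\|^2,\qquad \varphi_\alpha(x)=-\min_{y\in C}f_\alpha(x,y).$$

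If $\sigma+\alpha>0$, the minimizer $y_\alpha(x)$ is unique. The function $\varphi=\varphi_0$ is nonnegative on $C$ and vanishes exactly at the solutions. Moreover $\varphi_\alpha\le\varphi\le\varphi_\alpha+\alpha\Delta^2/2$. Given parameters $\alpha_k$, the method is

$$x^{k+1}=x^k+t_kd^k,\qquad d^k=y_{\alpha_k}(x^k)-x^k,\tag{3}$$

where, for a fixed $\eta\in(0,1]$, the stepsize $t_k\in[0,1]$ satisfies

$$\varphi_{\alpha_k}(x^{k+1})\le(1-\eta)\varphi_{\alpha_k}(x^k)+\eta\,\varphi_{\alpha_k}(x^k+td^k),\qquad\forall t\in[0,1].\tag{4}$$

The exact linesearch of [3] is the case $\eta=1$.

We prove that, under (1) and (2) with $\gamma>2/3$, the worst-case number of iterations of (3)–(4) needed to reach $\varphi\le\varepsilon$ has exact order

$$\left(H\Delta^\gamma/\varepsilon\right)^{2/(3\gamma-2)}.$$

The worst case is taken over all dimensions, and the parameters are chosen in the best way. Section 2 gives the upper bound and Section 3 the lower bound. Section 4 shows that at $\gamma=2/3$ convergence itself fails. In particular, the descent and stationarity theorems of [3] need an additional hypothesis.

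Throughout the paper $a_+=\max\{a,0\}$ and

$$\rho=\frac{3\gamma}2-1,\qquad \theta=\frac{2\rho}{2-\gamma}=\frac{3\gamma-2}{2-\gamma}.$$

## 2. Hölder Equilibrium Problems with Exponent Greater than 2/3

In this section $f\in\mathcal A$ satisfies (1) and (2), and $\kappa=\sigma+\alpha>0$. We set

$$M=H^{2/(2-\gamma)}(4/\kappa)^{\gamma/(2-\gamma)}.$$

We shall not differentiate the gap function. We use instead an integrated form of (1).

**Lemma 2.1.** *For all $x,w\in C$ and $t\in[0,1)$,*

$$f(x+t(w-x),w)\ge(1-t)f(x,w).$$

*Proof.* The left-hand side $\psi(t)$ is continuous and has a right derivative $\psi'_+(t)$. Condition (1) at the pair $(x+t(w-x),w)$ reads $\psi(t)+(1-t)\psi'_+(t)\ge0$. Thus the continuous function $\psi(t)/(1-t)$ has a nonnegative right derivative on $[0,1)$, so it is nondecreasing. ■

The next estimate is a discrete counterpart of the exponential decay of the gap along the best response dynamics of zero-sum games [7]. The device of absorbing a Hölder term into a quadratic one is familiar from [12].

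**Theorem 2.1.** *Let $x\in C$ and $d=y_\alpha(x)-x$. Then $\varphi_\alpha(x)\le M$ and*

$$\varphi_\alpha(x+td)\le(1-t)\varphi_\alpha(x)+\frac{\alpha t}2\|d\|^2+Mt^{1+\theta},\qquad\forall t\in[0,1/2].\tag{5}$$

*Proof.* Put $y=y_\alpha(x)$, take $w\in C$ and let $r=\|w-y\|$. Strong convexity gives

$$f_\alpha(x,w)\ge-\varphi_\alpha(x)+\frac\kappa2r^2.\tag{6}$$

For $w=x$ we obtain

$$\frac\kappa2\|d\|^2\le\varphi_\alpha(x)\le f(y,y)-f(x,y)\le H\|d\|^\gamma.$$

Hence $\|d\|^{2-\gamma}\le2H/\kappa$ and $\varphi_\alpha(x)\le M$.

The points $x+td$ and $x+t(w-x)$ lie in $C$ at distance $tr$. By (2) and Lemma 2.1,

$$f(x+td,w)\ge(1-t)f(x,w)-H(tr)^\gamma.$$

We also have

$$\|w-x-td\|^2=(1-t)\|w-x\|^2+tr^2-t(1-t)\|d\|^2\ge(1-t)\|w-x\|^2-t\|d\|^2.$$

Combining these two inequalities with (6) and $t\le1/2$, we find

$$-f_\alpha(x+td,w)\le(1-t)\varphi_\alpha(x)+\frac{\alpha t}2\|d\|^2+\Big[H(tr)^\gamma-\frac\kappa4r^2\Big].$$

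The bracket is positive only if $r^{2-\gamma}<4Ht^\gamma/\kappa$. In that case its first term is at most $Mt^{2\gamma/(2-\gamma)}=Mt^{1+\theta}$. Maximizing over $w$ proves (5). ■

If $\gamma>2/3$, then $\theta\in(0,1]$ and (5) implies

$$\limsup_{t\to0^+}\frac{\varphi_\alpha(x+td)-\varphi_\alpha(x)}t\le-\varphi_\alpha(x)+\frac\alpha2\|d\|^2\le-\varphi(x)+\alpha\Delta^2.$$

So $d$ is a descent direction whenever $\alpha<\varphi(x)/\Delta^2$. For the quadratic regularization this gives the conclusion of [3, Theorem 4.2], without the interchange of limits assumed there. It also yields a rate.

**Theorem 2.2.** *Let $\gamma>2/3$ and $N\ge1$, and run (3)–(4) with $\alpha_k=\alpha$ from any $x^0\in C$.*

(*i*) *If $\alpha=H\Delta^{\gamma-2}(\eta N)^{-\rho}$, then $\varphi(x^N)\le17H\Delta^\gamma(\eta N)^{-\rho}$.*

(*ii*) *If $\sigma>0$ and $\alpha=0$, then $\varphi(x^N)\le16(H^2\sigma^{-\gamma})^{1/(2-\gamma)}(\eta N)^{-\theta}$.*

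*Proof.* Let $a_k=\varphi_\alpha(x^k)-\alpha\Delta^2/2\le M$. By (4) and (5),

$$a_{k+1}\le a_k-\eta t\,(a_k-Mt^\theta),\qquad\forall t\in[0,1/2].$$

In particular $a_k$ is nonincreasing. Suppose that $a_N>0$ and, for $k\le N$, put $\xi_k=(a_k/(2M))^{1/\theta}\le1/2$. The choice $t=\xi_k$ gives $a_{k+1}\le a_k(1-\eta\xi_k/2)$. Since $\theta\le1$, it follows that $\xi_{k+1}\le\xi_k(1-\eta\xi_k/2)$, and so $1/\xi_{k+1}\ge1/\xi_k+\eta/2$ for $k<N$. Therefore $\xi_N\le2/(\eta N)$. Whatever the sign of $a_N$, we conclude that

$$\varphi(x^N)\le\alpha\Delta^2+a_N\le\alpha\Delta^2+4M(\eta N)^{-\theta}.$$

This proves (*ii*). In case (*i*) we have $M\le4H\Delta^\gamma(\eta N)^{\theta-\rho}$, and the claim follows. ■

## 3. A Class of Equilibrium Problems with Slow Descent

We now show that both estimates of Theorem 2.2 have the right order, even if the parameter may be changed freely at every iteration. One family of problems serves all the exponents. Below, $c_\eta$ and $c_{\gamma,\eta}$ are constants which depend only on their subscripts.

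**Theorem 3.1.** *Let $\eta\in(0,1]$ and $N\ge1$. There exist a compact convex set $C\subseteq\mathbb R^n$, a point $x^0\in C$ and a piecewise quadratic $f\in\mathcal A$, with $\sigma=1$, such that*

(*i*) *$n\le c_\eta N$ and $\Delta\le c_\eta$;*

(*ii*) *$f$ satisfies (1) and, for every $\gamma\in(2/3,1]$, it satisfies (2) with $H=c_{\gamma,\eta}N^\rho$;*

(*iii*) *every sequence generated from $x^0$ by (3)–(4), with any $\alpha_k\ge0$, has $\varphi(x^k)\ge1/8$ for all $k\le N$.*

In the construction one coordinate $s$ measures progress. Each of the other coordinates, which we call a *gate*, is attached to an interval of values of $s$. It stays at zero until that interval is reached, in the spirit of the classical lower bounds [11]. A step which lands in the middle of an untouched gate raises the gap, and there are gates for every long step.

*Proof.* Put

$$K=100/\eta,\qquad P=72K,\qquad\tau=\frac1{32KPN},\qquad T=4\tau.$$

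Let $\tau_0=\tau$ and $\tau_j=2^jP\tau$ for $j\ge1$. The *levels* are the integers $j\ge0$ with $\tau_j\le1/4$; they include $0$ and $1$. For each level define

$$\varepsilon_j=\frac1{4(j+1)^2},\quad v_j=\sqrt{K\tau_{j+1}},\quad\lambda_j=\frac{v_j^2}{\varepsilon_j\tau_j^2},\quad w_j=\frac{v_j}{\lambda_j},\quad\beta_j=\frac{w_j}{\tau_j}.$$

These numbers satisfy

$$\lambda_j\beta_j^2=\varepsilon_j,\quad\sum_j\varepsilon_j\le\frac12,\quad\lambda_j\ge\frac1{\tau_j}\ge4,\quad w_j\le\beta_j\le1,\quad\sum_jv_j^2\le K,\quad v_0^2\le\frac1{16}.\tag{7}$$

Moreover $NT\le1/2$ and, since $(j+1)^22^{-j}\le9/4$,

$$\lambda_0T\ge1,\qquad\lambda_jT=\frac{32K(j+1)^2}{2^jP}\le1\quad\text{for }j\ge1.\tag{8}$$

A gate is a pair $i=(j,m)$, where $j$ is a level and $m\ge0$ is an integer with $(m+1)\tau_j\le1$. There are at most $1/\tau_j$ gates of level $j$. We call a gate *fast* if $j=0$ and *slow* otherwise. In formulas about a gate $i$, the letters $j$ and $m$ always denote its components.

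Let $\zeta_i:\mathbb R\to[0,w_j]$ be the continuous function which vanishes outside $(m\tau_j,(m+3)\tau_j)$, equals $w_j$ on $[(m+1)\tau_j,(m+2)\tau_j]$, and is affine on the two remaining intervals. Its slopes there are $\pm\beta_j$.

We write points as $x=(s,z)$, with one coordinate $z_i$ for each gate. Set $e=(1,0)$, $x^0=0$ and

$$C=\{(s,z):\ 0\le s\le1,\ \ 0\le z_i\le v_j\ \text{ for all } i,\ \ \|z\|^2\le3K\}.$$

Then $n\le1+2/\tau$ and $\Delta^2\le1+12K$, which proves (*i*). Writing $d=y-x=(d_s,(d_i))$, define

$$b_i(x)=\big(\lambda_j\zeta_i(s)-(\lambda_j-1)z_i\big)_+,$$

$$f(x,y)=\frac12\|y-e\|^2-\frac12\|x-e\|^2-\sum_ib_i(x)\,d_i.$$

Clearly $f\in\mathcal A$, with $\sigma=1$. For $x\in C$ we have $0\le b_i(x)\le v_j$, and at most three gates of each level have $b_i(x)\ne0$. By (7), the point $(1,b(x))$ therefore belongs to $C$.

*Proof of (ii).* A direct computation gives

$$f(x,y)+D_xf(x,y;d)=\frac12\|d\|^2-\sum_id_i\,Db_i(x;d).$$

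Let $\delta_i=D\zeta_i(s;d_s)$. The derivative $Db_i(x;d)$ equals either $0$ or $\lambda_j\delta_i-(\lambda_j-1)d_i$. Hence

$$d_i\,Db_i(x;d)\le\frac{\lambda_j^2\delta_i^2}{4(\lambda_j-1)}\le\frac{\lambda_j\delta_i^2}2.$$

At most two gates of each level have $\delta_i\ne0$, and $|\delta_i|\le\beta_j|d_s|$. The sum over $i$ is thus at most $\sum_j\varepsilon_jd_s^2\le d_s^2/2$. This proves (1).

Fix $y\in C$. On $C$, the function $x\mapsto b_i(x)(y_i-z_i)$ is bounded in modulus by $v_j^2$ and has Lipschitz constant at most $2\lambda_jv_j$. Its values at two points at distance $r$ therefore differ by at most

$$2\min\{v_j^2,\lambda_jv_jr\}\le2v_j^{2-\gamma}\lambda_j^\gamma r^\gamma.$$

At most six gates of each level contribute to this difference. Since $v_j^2\le2KP\tau_j$, $\lambda_j\le8KP(j+1)^2/\tau_j$ and $\tau_j\ge2^j\tau$, we have

$$\sum_jv_j^{2-\gamma}\lambda_j^\gamma\le16(KP)^2\,\tau^{-\rho}\sum_{j\ge0}(j+1)^22^{-j\rho}.$$

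The series converges because $\rho>0$. The term $\frac12\|x-e\|^2$ has $\gamma$-Hölder constant at most $\Delta^{2-\gamma}$. This completes the proof of (*ii*).

*Proof of (iii).* For $x\in C$ let $u(x)=(1,b(x))-x$. Its first coordinate is $1-s$, and the others are

$$u_i(x)=\max\{\lambda_j(\zeta_i(s)-z_i),\,-z_i\}.\tag{9}$$

Since $f_\alpha(x,x+d)=-\langle u(x),d\rangle+\frac{1+\alpha}2\|d\|^2$ and $x+u(x)\in C$, we get

$$y_\alpha(x)=x+\frac{u(x)}{1+\alpha},\qquad\varphi_\alpha(x)=\frac{\|u(x)\|^2}{2(1+\alpha)}.\tag{10}$$

Put $R_*=23T/\eta$. We prove by induction on $k\le N$ that the point $x^k=(s,z)$, with $u=u(x^k)$, has the following properties.

(a) $s\le kT$, and $z_i=0$ for every gate with $m\tau_j\ge s$.

(b) $z_i\le w_j$ and $u_i\le\beta_j$ for slow gates, and $z_i\le2Tv_0$ for fast gates.

(c) $\sum_{i\text{ fast}}(u_i)_+^2\le R_*$.

This suffices, because (a) and (10) give $\varphi(x^k)\ge(1-s)^2/2\ge1/8$. Note also that (b) and (9) imply $|u_i|\le\beta_j$ for slow gates.

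The three properties hold at $x^0$. Assume them at $x^k$, with $k<N$. For $t\in[0,1]$ denote by $s(t)$, $z_i(t)$, $u_i(t)$ the values at $x^k+tu$, and set

$$S(t)=(1-s(t))^2+\sum_{i\text{ slow}}u_i(t)^2,\qquad R(t)=\sum_{i\text{ fast}}(u_i(t))_+^2,\qquad Z(t)=\sum_{i\text{ fast}}(-u_i(t))_+^2.$$

Let $E=S+R+Z$ and $\bar t=t_k/(1+\alpha_k)$. By (10) we have $x^{k+1}=x^k+\bar tu$, and (4) implies

$$E(\bar t)\le(1-\eta)E(0)+\eta E(t),\qquad\forall t\in[0,\bar t].\tag{11}$$

*Step 1: every step $t\le T$ preserves (a) and (b).* If $m\tau_j\ge s(t)$, then $m\tau_j\ge s$, so $z_i=u_i=0$ and $z_i(t)=0$. Since $s(t)\le s+T$, property (a) holds with $k+1$ in place of $k$.

By (9), $(u_i)_+=\lambda_j(\zeta_i(s)-z_i)_+$, and likewise at $x^k+tu$. Also $\zeta_i(s)-z_i(t)\le(1-\lambda_jt)(\zeta_i(s)-z_i)$. Hence, whenever $\lambda_jt\le1$,

$$(u_i(t))_+\le(1-\lambda_jt)(u_i)_++\lambda_j|\zeta_i(s(t))-\zeta_i(s)|.\tag{12}$$

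The last term is at most $\lambda_jt\beta_j$. For a slow gate, (8) and (12) thus give $u_i(t)\le\beta_j$.

A coordinate $z_i$ increases only if $u_i=\lambda_j(\zeta_i(s)-z_i)>0$. In that case (8) gives $z_i(t)\le\zeta_i(s)\le w_j$ for a slow gate, and $z_i(t)\le w_0+Tv_0\le2Tv_0$ for a fast gate. So (b) is preserved. As $-u_i(t)\le z_i(t)$, we also obtain

$$Z(t)\le\frac{4T^2v_0^2}\tau\le T,\qquad\forall t\in[0,T].\tag{13}$$

*Step 2: estimates for $S$.* Call a gate *past* if $(m+3)\tau_j\le s$, *future* if $m\tau_j\ge s$, and *current* otherwise.

For a past gate $u_i(t)=(1-t)u_i$, and likewise $1-s(t)=(1-t)(1-s)$. The first coordinate and the past slow gates contribute at most $1+\sum_jw_j^2/\tau_j\le3/2$ to $S(0)$. Their contribution to $S(t)-S(0)$ therefore lies in $[-3t,0]$.

For every slow gate, (9) and $|u_i|\le\beta_j$ give $|u_i(t)-u_i|\le2\lambda_j\beta_jt$. Consequently

$$u_i(t)^2-u_i^2\ge2u_i(u_i(t)-u_i)\ge-4\varepsilon_jt,\qquad\forall t\in[0,1].$$

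For $t\le T$ we know from Step 1 that $|u_i(t)|\le\beta_j$, so also $u_i(t)^2-u_i^2\le4\varepsilon_jt$.

Each level has at most three current gates. A future gate has $u_i=0$ and $u_i(t)=\lambda_j\zeta_i(s(t))$, which is nonzero for at most three gates of each level. Summing and using (7), we find

$$S(t)\ge S(0)-9t+\sum_{i\text{ slow, future}}u_i(t)^2,\qquad\forall t\in[0,1],\tag{14}$$

$$S(t)\le S(0)+12T,\qquad\forall t\in[0,T].\tag{15}$$

*Step 3: the cost of a long step.* Let $t\in[T,1]$ and choose $j$ with $4\tau_j\le t<4\tau_{j+1}$. This $j$ is a level. Since $s\le1/2$, we have $s(t)-s\ge2\tau_j$. Choose the integer $m$ with $(m+1)\tau_j\le s(t)<(m+2)\tau_j$. Then $m\tau_j>s$ and $(m+1)\tau_j\le1$, so $i=(j,m)$ is a future gate, and $u_i(t)=v_j$.

The quantity $v_j^2>Kt/4$ appears either in the sum in (14) or in $R(t)$. Therefore

$$E(t)\ge S(0)+(K/4-9)\,t>S(0)+R_*-9T,\qquad\forall t\in[T,1].\tag{16}$$

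*Step 4: the chosen step satisfies $\bar t\le T$ and preserves (c).* Put $t_*=1/\lambda_0\le T$. At most six fast gates have $\zeta_i(s(t))\ne\zeta_i(s)$, and $6\beta_0^2\le T$ by (7). Squaring (12) and using the convexity of the square, we get

$$R(t)\le(1-\lambda_0t)R(0)+\lambda_0t\,T,\qquad\forall t\in[0,t_*].\tag{17}$$

If $\bar t\le t_*$, this gives $R(\bar t)\le R_*$, as required.

Suppose that $\bar t>t_*$. From (c), (13), (15) and (17),

$$E(0)\le S(0)+R_*+T,\qquad E(t_*)\le S(0)+14T.$$

Then (11) yields

$$E(\bar t)\le S(0)+(1-\eta)R_*+14T=S(0)+R_*-9T.$$

By (16) this forces $\bar t<T$. Finally, (14) gives $R(\bar t)\le E(\bar t)-S(\bar t)\le R_*$. Together with Step 1, this closes the induction. ■

**Corollary 3.1.** *For $\gamma\in(2/3,1]$ and $\eta\in(0,1]$ there is $c>0$ with the following property. Given $N\ge1$ and $H,\Delta>0$, there are a problem of dimension $O(N)$ and diameter $\Delta$, satisfying (1) and (2), and a starting point, such that (3)–(4) with any $\alpha_k\ge0$ gives*

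$$\min_{k\le N}\varphi(x^k)\ge cH\Delta^\gamma N^{-\rho}.$$

*If $H$ and $\sigma>0$ are prescribed instead, the same holds with the bound $c(H^2\sigma^{-\gamma})^{1/(2-\gamma)}N^{-\theta}$.*

*Proof.* The problem of Theorem 3.1 satisfies both inequalities for its own values of $H$, $\Delta$ and $\sigma$. For $A,B>0$, replace $C$ by $BC$ and $f(x,y)$ by $Af(x/B,y/B)$. Runs of the method correspond to each other when $\alpha_k$ is multiplied by $AB^{-2}$. The quantities $\varphi,H,\Delta,\sigma$ are multiplied by $A$, $AB^{-\gamma}$, $B$, $AB^{-2}$, respectively. Both inequalities are preserved, and either pair $(H,\Delta)$ or $(H,\sigma)$ can be given any positive values. ■

The proof uses rule (4) and a dimension which grows with $N$. We leave open whether the same lower bound holds in fixed dimension, for an Armijo rule, or for prescribed stepsizes.

## 4. An Equilibrium Problem with Exponent 2/3

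The exponents $\rho$ and $\theta$ vanish at $\gamma=2/3$. We show that at this value the method can stop altogether, even under all the hypotheses on $f$ used in [3]. Besides (1) and strict convexity, these are *strict D-monotonicity*,

$$D_xf(x,y;y-x)>D_yf(x,y;x-y),\qquad\forall x,y\in C\text{ with }x\ne y,$$

and the interchange of limits [3, (9)]. For a continuous $f$, the latter says that $y\mapsto D_xf(x,y;y-x)$ is continuous for each $x$.

**Theorem 4.1.** *There are a rectangle $C\subseteq\mathbb R^2$ centred at the origin and a continuous $f\in\mathcal A$, with $\sigma=1/2$, which have the following properties.*

(*i*) *$f$ is $\mathcal C^1$ in each variable separately and strictly D-monotone. It satisfies (1), condition [3, (9)], and (2) with $\gamma=2/3$.*

(*ii*) *$\varphi(0)=1/2$. Nevertheless, for every $\alpha\ge0$ and $v\ne0$, the derivative $D\varphi_\alpha(0;v)$ exists in $(0,+\infty]$. Moreover $\varphi_\alpha$ is strictly increasing along the whole segment from $0$ to $y_\alpha(0)$.*

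(*iii*) *Let $x^0\in[-1,-\frac12]\times[\frac12,1]$ and $\alpha_0,\alpha_1\in[0,1]$, and let the later $\alpha_k\ge0$ be arbitrary. Then the method with exact linesearch has $x^k=0$ for all $k\ge2$.*

*Proof.* Choose an even, smooth, compactly supported function $\chi$ which is nonincreasing on $[0,\infty)$, equals $1$ on $[-3,3]$, and satisfies $|(\xi\chi(\xi))''|\le1/2$. A sufficiently large dilation of a standard cutoff has these properties. Put $\omega(\xi)=\chi(\xi)-\xi\chi'(\xi)\ge0$, and let $A\ge1$ bound both $\omega(\xi)$ and $|\xi|\omega(\xi)$. Define

$$Q(b,v)=bv\,\chi(v/b)\quad\text{for }b\ne0,\qquad Q(0,v)=0.$$

The function $Q$ vanishes when $|v|$ exceeds a fixed multiple of $|b|$. It is thus smooth away from the origin. Being homogeneous of degree two, it is $\mathcal C^1$ on $\mathbb R^2$. With $\omega(v/0)$ read as $0$, its partial derivatives satisfy

$$Q_b=v\,\omega(v/b),\qquad|Q_b|\le A\min\{|b|,|v|\},\qquad|Q_{vv}|\le\tfrac12.\tag{18}$$

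Also, $Q=bv$ and $Q_v=b$ whenever $|v|\le3|b|$.

Let $L=24A$, $e=(1,0)$ and $C=[-1,1]\times[-6\sqrt L,6\sqrt L]$. For $x=(s,z)\in\mathbb R^2$ put

$$p=s_+^{3/2},\qquad q=Lz,\qquad r=\sqrt{p^2+q^2},\qquad b(x)=\frac{2(p-q)}{r^{2/3}},$$

with $b=0$ on the half-line $\Gamma=\{s\le0,\ z=0\}$, where $r=0$. The function $b$ is continuous, and it is $\mathcal C^1$ off $\Gamma$. Define

$$f(x,y)=\frac12\|y-e\|^2-\frac12\|x-e\|^2-Q(b(x),y_2-z).$$

Then $f$ is continuous and $f(x,x)=0$. By (18), $f(x,\cdot)$ is smooth and strongly convex with $\sigma=1/2$.

*Proof of (i).* Off $\Gamma$ we compute

$$b_s=3p^{1/3}r^{-8/3}\big(\tfrac13p^2+\tfrac23pq+q^2\big),\qquad b_z=-2Lr^{-8/3}\big(p^2+\tfrac23pq+\tfrac13q^2\big).$$

Both quadratic forms have eigenvalues $(2\pm\sqrt2)/3\in[1/6,4/3]$. Hence

$$0\le b_s\le4r^{-1/3},\qquad\tfrac13Lr^{-2/3}\le-b_z\le3Lr^{-2/3}.\tag{19}$$

Fix $y$ and consider $g(x)=Q(b(x),y_2-z)$ near a point of $\Gamma$. If $y_2\ne0$, then $g$ vanishes in a neighbourhood of that point. If $y_2=0$, then $|g|\le|b||z|$, so $g$ is differentiable there with zero gradient. In the second case the gradient off $\Gamma$, namely $Q_b\nabla b-(0,Q_v)$, tends to zero as the point is approached. Indeed $|Q_b|\le A|z|\le Ar$, $\|\nabla b\|=O(r^{-2/3})$ and $Q_v\to0$.

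Thus $f(\cdot,y)$ is $\mathcal C^1$, and $\nabla_xf(x,y)=e-x$ for $x\in\Gamma$. For $x\notin\Gamma$, the bifunction is jointly $\mathcal C^1$ near $(x,y)$. So $\nabla_xf(x,\cdot)$ is continuous for every $x$, which gives [3, (9)].

Next let $d=y-x$. For $x\in\Gamma$ the left-hand side of (1) equals $\frac12\|d\|^2$. For $x\notin\Gamma$ it equals

$$\frac12\|d\|^2-(Q-d_2Q_v)-\omega(d_2/b)\,\big(b_sd_1d_2+b_zd_2^2\big),$$

where $Q$ and $Q_v$ are evaluated at $(b(x),d_2)$. Taylor's formula, $Q(b,0)=0$ and (18) give $|Q-d_2Q_v|\le d_2^2/4$. By (19),

$$b_sd_1d_2+b_zd_2^2\le\frac{b_s^2d_1^2}{4|b_z|}\le\frac{12}Ld_1^2=\frac{d_1^2}{2A}.$$

This proves (1). Strict D-monotonicity follows from (1) and strong convexity:

$$D_xf(x,y;y-x)\ge-f(x,y)\ge D_yf(x,y;x-y)+\tfrac14\|x-y\|^2.$$

Finally, the bound $|Q_b|\le A|b|$ implies

$$|Q(b,v)-Q(b',v)|\le\frac A2\,\big|\,b|b|-b'|b'|\,\big|.$$

As a function of $(p,q)$, the product $b|b|$ is positively homogeneous of degree $2/3$ and $\mathcal C^1$ away from the origin. It is therefore $2/3$-Hölder. The map $x\mapsto(p,q)$ is Lipschitz on $C$, and $Q$ is Lipschitz in $v$ on bounded sets. So (2) holds with $\gamma=2/3$.

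*Proof of (ii).* On $C$ we have $|b|\le2\sqrt2\,r^{1/3}\le2\sqrt2\,(37L^3)^{1/6}<6\sqrt L$. Hence $(1,b(x))\in C$. Put $u(x)=(1-s,\,b(x)-z)$.

Suppose that $x\in C$ and $|z|\le2|b(x)|$. Then $d=u(x)/(1+\alpha)$ satisfies $x+d\in C$ and $|d_2|\le3|b(x)|$. It follows that $\nabla_yf_\alpha(x,x+d)=0$, and so

$$y_\alpha(x)=x+\frac{u(x)}{1+\alpha},\qquad\varphi_\alpha(x)=\frac{(1-s)^2+(b(x)-z)^2}{2(1+\alpha)}.\tag{20}$$

On the axis $z=0$ we have $b=2\sqrt{s_+}$, and therefore

$$\varphi_\alpha(s,0)=\frac{(1+|s|)^2}{2(1+\alpha)},\qquad y_\alpha(0)=\frac e{1+\alpha}.\tag{21}$$

This proves all of (*ii*) except for the directions $v$ with $v_2\ne0$. For these, at $x=tv$ we have $p=O(t^{3/2})$, so $|b|\sim2(Lt|v_2|)^{1/3}$ as $t\to0^+$. Thus (20) applies for small $t$, and $\varphi_\alpha(tv)-\varphi_\alpha(0)$ is asymptotic to a positive multiple of $t^{2/3}$. Hence $D\varphi_\alpha(0;v)=+\infty$.

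*Proof of (iii).* Let $x\in C$ satisfy $s\le0$ or $z\le0$. Then $pq\le0$ and $bz\le0$, and $|b|\ge2r^{1/3}\ge2(L|z|)^{1/3}$. Since $z^2\le36L$, this implies $|z|\le2|b|$. So (20) applies and gives

$$2(1+\alpha)\varphi_\alpha(x)\ge(1-s)^2+4(L|z|)^{2/3},\tag{22}$$

with equality on $\Gamma$.

Write $x^0=(s,z)$ and $\mu=|b(x^0)|+z$. Since $|b(x^0)|\ge2$, we have $\mu\ge2$ and $\hat t=z/\mu\le1/3$. The first linesearch runs over the points $x^0+tu(x^0)$ with $0\le t\le1/(1+\alpha_0)$, an interval which contains $\hat t$. These points have coordinates

$$s(t)=1-(1-s)(1-t),\qquad z(t)=\mu(\hat t-t).$$

As $s(\hat t)\le1-\frac32\cdot\frac23=0$, estimate (22) holds on the whole segment, with equality at $\hat t$. Its first term has Lipschitz constant at most $8$ in $t$. Its second term is at least $4(48|t-\hat t|)^{2/3}$, which exceeds $8|t-\hat t|$ for $t\ne\hat t$. So $\hat t$ is the unique minimizer, and $x^1=(s^1,0)$ with $-1\le s^1\le0$.

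The second search segment lies on the axis. It contains the origin because $\alpha_1\le1$. By (21), $x^2=0$, and by (*ii*) the method never moves again. ■

By (*ii*), no stepsize rule which forbids an increase of the current gap function can leave the origin, whatever the parameter. Since $C$ is bounded, the example also satisfies (2) for every $\gamma<2/3$.

The example shows that Theorems 2.1, 2.2, 2.3, 4.2 and 4.3 of [3] do not hold on the whole class $\mathcal A$. They rest on the formula $D\varphi(x;v)=-D_xf(x,y_0(x);v)$, whereas here

$$D\varphi(0;e)=1,\qquad-D_xf(0,y_0(0);e)=-1.$$

Danskin's theorem [5] assumes that $\nabla_xf$ is jointly continuous, and this fails in the example. The results of [2] for $\mathcal C^1$ bifunctions are not affected. Under (1) and with quadratic regularization, condition (2) can replace joint continuity as a guarantee of descent exactly when $\gamma>2/3$.
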